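# Three Counters for Cube Rounding: Closed-Form Risk and a Computer-Free Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cube step of least variance can be the wrong first step for the final estimator. The separation theorem of Anonymous (2027) shows this on six units, together with sensitivity to branching and landing. Its proof is an exact dynamic program over 1,203 flight states. This note proves the theorem by hand, including its stated constants. On a new three-parameter family of six-unit instances, the risk of every policy equals a constant plus the mean of a nonnegative quadratic in three integer counters. The myopic policy nests the counters, while an optimal policy makes them mutually exclusive. The optimal risk, myopic risk and forced-root regret then have closed forms, and the intermediate value theorem supplies the required constants.

## 1 Introduction

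The Cube method rounds a vector of inclusion probabilities by a random walk that preserves linear constraints, followed by a landing step (Deville & Tillé, 2004). Each direction has an immediate variance. It also restricts which units can later be selected together, so the cheapest direction need not lead to the best sample.

Anonymous (2027), called the source paper below, develops two sides of this question. Its success theorems have short direct proofs. Its headline separation, Theorem 5, is computer-assisted: optimality is certified by a Bellman recursion over 1,203 flight states and 38 landing states. That separation is the main theorem considered here.

The contribution is a proof without the recursion. One algebraic identity bounds the risk of all policies, and two explicit policies, with at most three prescribed moves per path, attain the bounds. The theorem asserts the existence of an instance. The instance used here is new, and it has the same three risk constants. The success theorems are also included, so that the whole success–failure statement can be checked in one place.

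## 2 Related Work

The control problem and Theorems 1 and 2 below come from the source paper, which contains the only earlier proof of the separation that I know. The martingale treatment of Cube variance appears in Breidt & Chauvet (2011). A move on two nearly equal scores approximates the pivotal step of Deville & Tillé (1998), which Grafström et al. (2012) apply to neighboring units.

Two familiar ideas guide the construction. With fixed marginals, a sum is most variable under comonotonicity and least variable under mutual exclusivity, when the latter is feasible (Dhaene & Denuit, 1999). Also, pairing close points first can force an expensive long pair later, as in greedy matching (Reingold & Tarjan, 1981). The new step is a Cube instance on which the myopic and optimal policies realize the two dependence extremes exactly. No result from these papers is assumed in the proofs.

## 3 Complete-Path Cube Control

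An instance consists of probabilities $p\in[0,1]^N$ with integer sum, scalar scores $x_i$, and matrix contributions $Z_i$. A unit is *active* at state $q$ if $0<q_i<1$.

A flight move chooses a nonzero $d$ supported on active units with $\sum_i d_i=\sum_i x_id_i=0$. It goes to one of the endpoints $q+\alpha^+d$ and $q-\alpha^-d$ of the maximal segment in the cube, with probabilities that preserve the mean. Its immediate variance is

$$c=\alpha^+\alpha^-\Big\|\sum_i d_iZ_i\Big\|_F^2 .$$

When the scores are distinct, each active triple determines one move. In Section 5 the actions are all active triples.

Flight starts at $p$ and stops when at most two units are active. If two remain, their coordinates sum to one, and landing selects one of them with those probabilities. The resulting sample $I\in\{0,1\}^N$ has conditional mean $q$ from any state $q$. The risk of a policy is

$$J(\pi)=\mathbb E_\pi\Big\|\sum_i(I_i-p_i)Z_i\Big\|_F^2,\qquad J^*=\inf_\pi J(\pi).$$

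By the law of total variance, $J$ is the expected sum of the immediate variances plus the expected landing variance. The *landing-free* objective omits the last term.

The myopic policy $\mu$ minimizes $c$ at each state. A *root* is a first move. Its *forced-root regret* is the least risk among policies beginning with it, minus $J^*$.

## 4 The Success Side

Let $K$ be the set of points of the cube with the same mass and score total as $p$. Put $F=\{i:q_i<1\text{ for all }q\in K\}$, and let $R$ be its complement. The covariance of two Bernoulli variables with means $p_i,p_j$ ranges over an interval. Write $\omega_{ij}$ for its length and $\beta_{ij}$ for its largest absolute value. With $G_{ij}=\langle Z_i,Z_j\rangle$, set

$$J_F=\sum_{i\in F}p_iG_{ii}-\Big\|\sum_{i\in F}p_iZ_i\Big\|_F^2,\qquad \overline R=\sum_{i,j\in R}\beta_{ij}|G_{ij}|,$$

$$L_E=\big(\sqrt{J_F}-\sqrt{\overline R}\big)_+^2,\qquad U_E=\big(\sqrt{J_F}+\sqrt{\overline R}\big)^2,$$

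$$B=\min\Big\{U_E-L_E,\ 2\sum_{i<j,\ \{i,j\}\not\subseteq F}\omega_{ij}|G_{ij}|\Big\}.$$

**Theorem 1 (Success; source Theorems 2–3 and Corollary 4).**

1. Every policy selects at most one unit of $F$. If $Z_i=0$ on $R$, all policies have risk $J_F$.
2. Take any class of sampling designs containing $\mu$ whose members have marginals $p$ and select at most one unit of $F$. On this class, $L_E\le J\le U_E$ and $J(\mu)-\inf J\le B$. If $L_E>0$, then $J(\mu)/\inf J\le1+B/L_E$.
3. Suppose some unit of $F$ is active at $p$. For each $\varepsilon>0$, the contributions satisfying $L_E>0$ and $B<\varepsilon L_E$ form a nonempty open set. It contains points with every $Z_i\ne0$.

Appendix A.1 gives a condensed form of the source paper's argument.

## 5 The Failure Side

**Theorem 2 (Separation; source Theorem 5).** Some six-unit, non-half-integral instance, with two constraints and all active triples available, has the following properties.

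(i) The myopic root is unique, and its forced-root regret is $369406/19173$.

(ii) The optimal continuations on its two branches differ.

(iii) The optimal root changes when the landing variance is omitted.

Its risks are

$$J(\mu)=\frac{1113001}{4410},\qquad J^*=\frac{298063}{1743},\qquad J(\mu)-J^*=\frac{29785853}{366030}.$$

This is a special case of an exactly solvable family. For $0<u<w<v/2$ and $\eta>0$, take

$$p=\tfrac1{24}(4,5,18,11,12,22),\qquad x=(0,\ 1-\eta,\ 1,\ 2,\ 2+\eta,\ 3),$$

$$Z=(u+v+w,\ v+w,\ v+w,\ w,\ w,\ 0).$$

The sample size is three and the contributions are scalars.

**Theorem 3 (Closed-form separation).** Fix $u,v,w$ as above. For all sufficiently small $\eta>0$:

(a) The unique optimal root is $(1,3,6)$, and

$$J^*=L:=\frac{u^2}6+\frac{v^2}8+\frac{w^2}{12}-\Big(\frac u6+\frac v8+\frac w{12}\Big)^2.$$

(b) The unique myopic root is $(1,2,3)$, and $J(\mu)=L+uv/4+w(u+v)/6$.

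(c) That root has forced-root regret $uv/4$. The unique optimal continuation is $(1,2,6)$ on one branch and $(1,3,6)$ on the other.

(d) The root $(1,3,6)$ is strictly suboptimal for the landing-free objective.

**The counter identity.** Define

$$n_1=I_1,\qquad n_2=I_1+I_2+I_3-1=2-I_4-I_5-I_6,\qquad n_3=1-I_6 .$$

Under every policy their means are $1/6$, $1/8$ and $1/12$. Up to an additive constant, $\sum_iI_iZ_i$ equals $un_1+vn_2+wn_3$. Squaring this expression and using $n_1^2=n_1$, $n_3^2=n_3$ gives

$$J(\pi)=L+\mathbb E_\pi\Psi,\qquad \Psi=v^2n_2(n_2-1)+2uv\,n_1n_2+2vw\,n_2n_3+2uw\,n_1n_3. \tag{1}$$

All four terms of $\Psi$ are nonnegative, because $n_2$ is an integer and

$$n_1n_2=I_1(I_2+I_3),\qquad n_2n_3=(1-I_6)(2-I_4-I_5).$$

Moreover $n_1-n_2=1-I_2-I_3$ and $n_2-n_3=1-I_4-I_5$. As $n_1,n_3\in\{0,1\}$, it follows that

$$I_2+I_3\le1\ \Longrightarrow\ n_2\le n_1\ \text{ and }\ n_1n_2\ge n_2, \tag{2}$$

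$$I_4+I_5\le1\ \Longrightarrow\ n_3\le n_2\ \text{ and }\ n_2n_3\ge n_3. \tag{3}$$

These relations explain the separation. Call $\{2,3\}$ and $\{4,5\}$ *twins*. Eliminating one member of a twin pair has almost no immediate variance, so the myopic policy does this for both pairs. The counters become nested, and it pays all three cross terms in (1). An optimal policy leaves at most one counter nonzero and pays none. Appendix A completes the proof.

## 6 Limitations

The proof establishes the existence statement and its constants. It does not recompute the Bellman values of the particular vectors printed in the source paper. The parameters here are real numbers, and no explicit threshold for $\eta$ is given. Part (d) shows that the unique optimal root ceases to be optimal, without identifying its replacement. No novelty is claimed for Theorem 1 or its proof.

## 7 Conclusion

Myopic failure, branch dependence and landing sensitivity all occur in a family whose risk is governed by one nonnegative quadratic. Its terms measure the cost of eliminating twins too early, and they replace the search over policies.

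## AI Use Statement

An AI system wrote this note. No program was used for the calculations, and no human audit is asserted.

## A Full Proofs

### A.1 The success theorem

Flight stays in $K$, so it brings no unit of $F$ to one. Landing brings at most one further unit to one. This proves the exclusion.

For any design with this exclusion and marginals $p$, the sum $\sum_{i\in F}I_iZ_i$ has at most one nonzero term. Its second moment is therefore $\sum_{i\in F}p_iG_{ii}$, and its variance is $J_F$. This finishes part 1.

The sum over $R$ has variance at most $\overline R$, so the $L^2$ triangle inequality gives $|\sqrt J-\sqrt{J_F}|\le\sqrt{\overline R}$. Also $J=\sum_{i,j}G_{ij}\operatorname{Cov}(I_i,I_j)$. The covariances of two such designs agree on the diagonal and on $F\times F$, and differ elsewhere by at most $\omega_{ij}$. Their risks thus differ by at most $B$. Division by $\inf J\ge L_E$ finishes part 2.

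Both $L_E$ and $B$ are continuous in $Z$. If the only nonzero contribution belongs to an active unit of $F$, then $L_E>0$ and $B=0$. A small perturbation makes every contribution nonzero, which proves part 3. ∎

### A.2 The two kinds of move

From now on, $j\in\{2,3\}$ and $k\in\{4,5\}$. Write $n_2(q)=q_1+q_2+q_3-1$ for the conditional mean of $n_2$ at state $q$.

**Merges.** A triple consisting of twins $i,i'$ and a third unit $l$ has direction

$$d=e_i-e_{i'}+\theta(e_l-e_{i'}),\qquad \theta=\frac{x_{i'}-x_i}{x_l-x_{i'}}=O(\eta).$$

In every use below, the twins have total mass $23/24+O(\eta)<1$. Each branch therefore sets one twin to zero and gives their total mass to the other, up to $O(\eta)$. The third coordinate changes by $O(\eta)$. Since $Z_i=Z_{i'}$, the immediate variance is

$$c=\big(q_iq_{i'}+O(\eta)\big)\,\eta^2s^2,\qquad s=\frac{Z_l-Z_{i'}}{x_l-x_{i'}}. \tag{4}$$

**Spread triples.** Every other triple has one of four forms. The table gives limits as $\eta\to0$, scaled so that $n_2(q+td)=n_2(q)-t$.

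| Triple | Direction $d$ | $-\sum_i d_iZ_i$ |
|---|---|---|
| $(1,j,k)$ | $(1,-2,1)$ | $v-u$ |
| $(1,j,6)$ | $(2,-3,1)$ | $\kappa:=v+w-2u$ |
| $(1,k,6)$ | $(-1,3,-2)$ | $u+v-2w$ |
| $(j,k,6)$ | $(-1,2,-1)$ | $v-w$ |

Because $u<w<v/2$, every entry in the last column lies in $(0,\kappa]$.

**Notation for states.** Brackets $[a_1,\dots,a_6]$ denote a state $(a_1,\dots,a_6)/24+O(\eta)$ in which the entries $0$ and $24$ are exact. These states can be computed with the limiting directions. Indeed, if a single coordinate reaches the boundary first in the limit, the same coordinate does so for small $\eta$. The only simultaneous hit below occurs in the root $(1,3,6)$, which does not involve $\eta$.

### A.3 The myopic policy

At $p$, spread triples have variance bounded away from zero, while merges have variance $O(\eta^2)$. In (4), the limit of $|s|$ is $u$ for $(1,2,3)$. For any other merge it is $v$, $w$, $(u+v)/2$ or $(v+w)/2$, each larger than $u$. Also $p_2p_3<p_4p_5$. Hence $(1,2,3)$ is the unique myopic root. Its branches are

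$$r_2=[4,23,0,11,12,22],\qquad r_3=[4,0,23,11,12,22].$$

The same comparison of orders shows that $\mu$ next merges $\{4,5\}$. Whatever it does afterwards, (2) and (3) give $0\le n_3\le n_2\le n_1\le1$. Thus $\Psi=2uv\,n_2+2w(u+v)\,n_3$, and taking means proves Theorem 3(b).

### A.4 The optimal and forced-root values

**Optimal value.** By (1), $J^*\ge L$. Play $(1,3,6)$ at $p$. Its two branches are handled as follows.

- At $[0,5,24,11,12,20]$, play $(2,4,6)$. The endpoint $[0,0,24,21,12,15]$ forces $n_1=n_2=0$. The endpoint $[0,9,24,3,12,24]$ forces $n_1=n_3=0$ and $n_2=I_2$.
- At $[8,5,12,11,12,24]$, merge $\{4,5\}$. Up to exchanging these twins, this gives $[8,5,12,23,0,24]$. Now play $(1,2,4)$. The endpoint $[9,3,12,24,0,24]$ forces $n_2=n_3=0$. The endpoint $[0,21,12,15,0,24]$ forces $n_1=n_3=0$ and $n_2=1-I_4$.

Finish arbitrarily. In every case two counters vanish and the third is $0$ or $1$. Hence $\Psi=0$ and $J^*=L$.

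**Forced-root value.** After the root $(1,2,3)$, relations (1) and (2) give

$$\Psi\ \ge\ 2uv\,n_2+v^2n_2(n_2-1)+2vw\,n_2n_3\ \ge\ 2uv\,n_2. \tag{5}$$

At $r_2$, play $(1,2,6)$.

- The branch $[8,17,0,11,12,24]$ forces $n_3=0$. Merge $\{4,5\}$, so that $n_2\ge0$ by (3).
- The branch $[\frac{10}3,24,0,11,12,\frac{65}3]$ forces $n_2=n_1$. Play $(1,4,6)$. Its endpoints $[0,24,0,21,12,15]$ and $[\frac92,24,0,\frac{15}2,12,24]$ force $n_1=0$ and $n_3=0$, respectively.

Every resulting sample has $0\le n_2\le n_1$ and $n_1n_3=0$, so $\Psi=2uv\,n_2$. The same policy works at $r_3$ with units 2 and 3 exchanged. The forced-root regret is therefore $2uv\,\mathbb En_2=uv/4$, and $(1,j,6)$ is optimal at $r_j$.

### A.5 Uniqueness of the root and continuations

Let $q$ be $p$, $r_2$ or $r_3$. The bounds from (1) and (5) are attained, so an optimal policy from $q$ must have $n_2\ge0$ and $n_2n_3=0$ almost surely. This excludes two groups of moves.

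- A merge of $\{4,5\}$ gives $\mathbb E\,n_2n_3\ge\mathbb E\,n_3>0$ by (3).
- A spread triple with limiting step $\alpha^+>3/24$ has an endpoint where $n_2$ has negative conditional mean, since $n_2(q)=3/24+O(\eta)$.

Measured in 24ths, $q_1=4$, $q_j\in\{5,18,23\}$, $q_k\in\{11,12\}$ and $q_6=22$. A step of length 3 along $(1,j,k)$, $(1,k,6)$ or $(j,k,6)$ gives, respectively,

$$(7,\ q_j-6,\ q_k+3),\qquad(1,\ q_k+9,\ 16),\qquad(q_j-3,\ q_k+6,\ 19).$$

All these entries lie strictly between 0 and 24, except for $(1,2,k)$ at $p$. So at $r_j$ only $(1,j,6)$ remains, which proves Theorem 3(c).

At $p$, the remaining rivals of $(1,3,6)$ are the merges of $\{2,3\}$, the triples $(1,2,k)$, and $(1,2,6)$. Each has an endpoint $q'$ with $q'_2=0$. There $24\,n_2(q')$ tends to $3$, $1/2$ and $4/3$, respectively. By (2), $n_1n_2$ has positive conditional mean at $q'$, so $\mathbb E\Psi>0$. This proves Theorem 3(a).

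### A.6 Removing the landing variance

Measure step lengths in 24ths and variances in units of $24^{-2}$. The root $(1,3,6)$ has step lengths 2 and 2, so this move alone costs $4\kappa^2$.

Instead, merge both twin pairs, at cost $O(\eta^2)$. The active units $(1,j,k,6)$ are then at $[4,23,23,22]$. Play $(1,j,k)$, with step lengths 1 and $1/2$, to reach $[5,21,24,22]$ or $[\frac72,24,\frac{45}2,22]$. One last triple remains. Its step lengths are 2 and 1 in the first case, and $1/2$ and 1 in the second.

By the table in A.2, the whole flight costs at most $(\frac12+2)\kappa^2+O(\eta)<4\kappa^2$. This proves Theorem 3(d). ∎

### A.7 The constants of Theorem 2

Put

$$\rho=\frac{369406}{19173}\in(19,20),\qquad g=\frac{29785853}{366030}-\rho\in(62,63).$$

For $36\le v\le48$, define $u=4\rho/v$ and $w=6g/(u+v)$. Then $1<u<3$ and $7<w<11$, so $0<u<w<v/2$. By construction, $uv/4=\rho$ and $w(u+v)/6=g$.

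Along this curve $L$ is continuous in $v$, and

$$L\big|_{v=36}<\frac96+162+\frac{121}{12}-\Big(\frac{36}8\Big)^2<171,\qquad L\big|_{v=48}>288-8^2>172 .$$

Since $171<298063/1743<172$, some $v$ gives $L=298063/1743$. Fix this $v$, and then take $\eta$ small enough for Theorem 3. The vector $p$ is not half-integral. Theorem 3 gives properties (i)–(iii), the value $J^*=298063/1743$, and

$$J(\mu)=L+\rho+g=\frac{298063}{1743}+\frac{29785853}{366030}=\frac{1113001}{4410}.\qquad∎$$
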